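# An SSDP algorithm with superlinear convergence independent of dimension and spectral gap under the strong second-order condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a sequential semidefinite programming (SSDP) step that is computed from one linear semidefinite program, which is always consistent. Suppose that the data are three times continuously differentiable and that a KKT pair satisfies the strong second-order sufficient condition with the sigma term. For suitable values of two scalar parameters, the steps converge locally with Q-order 3/2. No constraint qualification, strict complementarity or multiplier estimate is needed. The radius and the rate constant are explicit. They are controlled polynomially by derivative bounds, the trace of the multiplier and the distance to failure of the second-order condition, with no further dependence on dimensions, ranks or spectral gaps. No deterministic method that evaluates the data at one point per iteration has a higher order with this uniformity. Under constraint nondegeneracy the order is two. We also give a globally convergent version that does not need to know the parameters, assuming bounded iterates and the Mangasarian–Fromovitz condition.

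**Keywords:** Nonlinear semidefinite programming; Sequential semidefinite programming; Sigma term; Spectral gap; Uniform superlinear convergence

## 1 Introduction

We consider the nonlinear semidefinite program (NLSDP)

$$\min\ f(x)\quad\text{s.t.}\quad \mathcal A(x)\preceq0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, and $\mathcal A$ maps $\mathbb R^n$ to the space $\mathbb S^m$ of symmetric matrices of order $m$. No convexity is assumed.

Such problems arise in robust control, structural design and model reduction, and SSDP methods are a standard way to solve them [1–5]. Li and Zhang [1] designed one with consistent convex subproblems. Their superlinear convergence theorem assumes constraint nondegeneracy, strict complementarity and the strong second-order sufficient condition (SSOSC) of Sun [6]. It also imposes a Dennis–Moré condition on bounded positive definite matrices. This is a real restriction, because such matrices can rule out superlinear convergence when the sigma term is needed [7].

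Later work has weakened the regularity assumptions. Yamakawa [8] and Bao et al. [9] obtain quadratic convergence under the ordinary second-order sufficient condition and the strict Robinson constraint qualification. Feng, Ding and Li [10] combine a weak second-order condition with nondegeneracy, or SSOSC with a weak constraint qualification.

These theorems concern one fixed problem and an unspecified neighborhood of its solution $(x^*,\Lambda_*)$. Call the smallest nonzero modulus of an eigenvalue of $\mathcal A(x^*)+\Lambda_*$ the *spectral gap*. The correction step in [1] relies on identifying the rank of $\mathcal A(x^*)$, and the methods in [9, 10] treat small eigenvalues separately. When the gap is tiny, as it can be for large matrices, the fast phase may begin too late to matter. The experiments in [1] report iteration counts for growing $m$. It is natural to ask whether a theorem can guarantee counts that do not deteriorate with $m$ or with the gap. Classical mesh independence principles [11] assume uniform Lipschitz stability of the KKT system, which is unavailable for degenerate problems.

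We answer the question under SSOSC alone, for $C^3$ data.

1. With suitable parameters, one linear semidefinite subproblem per iteration gives Q-order $3/2$ in an explicit ball (Theorem 5.1). Under nondegeneracy it gives Q-order two (Theorem 5.2).
2. The radius is controlled by derivative bounds, $\operatorname{Tr}\Lambda_*$ and the distance to failure of SSOSC (Theorem 5.3). The distances to failure of nondegeneracy and of strict complementarity play no role.
3. From this ball, accuracy $\xi$ costs $O(\sqrt{m+n}\log(1/\xi))$ interior point steps in total, plus a lower-order term (Corollary 5.1). This is the classical bound for a single *linear* semidefinite program.
4. A globalized algorithm attains order $3/2$ without knowing the parameters, if the iterates are bounded and the Mangasarian–Fromovitz condition holds (Theorems 4.1 and 5.4).
5. No method that stops at KKT points has such a radius (Problem 2). The uniform order $3/2$ is optimal for deterministic methods (Theorem 6.1). Unless NP = RP, a polynomial-time method cannot replace the distance in item 2 by the usual moduli of SSOSC and quadratic growth (Theorem 6.2).

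We know of no earlier superlinear convergence theorem for nonconvex NLSDP with this uniformity, but several ingredients have predecessors. Kruk and Wolkowicz [12] used semidefinite relaxations of second-order models for scalar constraints. Order $3/2$ for second-order models was obtained by Polak, Mayne and Higgins [13] for minimax problems with strongly convex pieces, and by Anitescu [14] with nonconvex subproblems. Our rescaling of the constraint is that of Kočvara and Stingl [15], and its convexifying effect is known from augmented Lagrangian theory [16]. Measuring conditioning by a distance to ill-posedness follows Renegar [17]. The globalization uses standard exact penalty arguments, as in [1, 18].

Section 2 constructs the subproblem and Sect. 3 states the algorithm. Global and superlinear convergence are treated in Sects. 4 and 5. Section 6 gives examples and lower bounds, and Sect. 7 concludes.

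## 2 Preliminaries

We write $E$ for an identity matrix, $\lambda_1$ for the largest eigenvalue, and $\langle X,Z\rangle=\operatorname{Tr}(XZ)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and also the induced norm of a multilinear map. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$. Put

$$P(x)=\lambda_1(\mathcal A(x))_+,\qquad \theta_\alpha(x)=f(x)+\alpha P(x),\qquad \mathcal L_\alpha=\{\Lambda\succeq0:\operatorname{Tr}\Lambda\le\alpha\}.$$

For every $X\in\mathbb S^m$,

$$\max_{\Lambda\in\mathcal L_\alpha}\langle\Lambda,X\rangle=\alpha\lambda_1(X)_+. \tag{2.1}$$

The following assumption is in force throughout.

**A1** The functions $f$ and $\mathcal A$ are three times continuously differentiable.

**Definition 2.1** A pair $(x^*,\Lambda_*)$ is a *KKT pair* if

$$\nabla f(x^*)+D\mathcal A(x^*)^*\Lambda_*=0,\qquad \mathcal A(x^*)\preceq0,\qquad \Lambda_*\succeq0,\qquad \mathcal A(x^*)\Lambda_*=0.$$

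A point $x$ is an *infeasible stationary point* if $P(x)>0$ and $d=0$ minimizes $\lambda_1(\mathcal A(x)+D\mathcal A(x)d)_+$. A feasible point $x$ satisfies the Mangasarian–Fromovitz condition (MFCQ) if $\mathcal A(x)+D\mathcal A(x)d\prec0$ for some $d$.

Given a KKT pair, we use the notation

$$A_*=\mathcal A(x^*),\qquad \Delta_d=D\mathcal A(x^*)d,\qquad W=\nabla^2\big(f+\langle\Lambda_*,\mathcal A\rangle\big)(x^*).$$

Let $N_0$ be the orthogonal projector onto $\ker A_*$. Let $L\ge1$ bound the derivatives of orders one, two and three of $f$ and $\mathcal A$ on the unit ball around $x^*$.

**Definition 2.2** ([6]) A KKT pair satisfies *SSOSC* if

$$d^TWd-2\langle\Lambda_*,\Delta_dA_*^\dagger\Delta_d\rangle>0\quad\text{for all }d\ne0\text{ with }N_0\Delta_d\Lambda_*=0. \tag{2.2}$$

It is *nondegenerate* if $Z=0$ is the only $Z\in\mathbb S^m$ with $A_*Z=0$ and $D\mathcal A(x^*)^*Z=0$. It is *strictly complementary* if $\operatorname{rank}A_*+\operatorname{rank}\Lambda_*=m$.

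The second term in (2.2) is the sigma term. Both the pseudoinverse and the subspace in (2.2) depend discontinuously on the data. We therefore define symmetric matrices $Q_\varepsilon$, $\varepsilon>0$, by

$$d^TQ_\varepsilon d=d^TWd+2\big\langle\Lambda_*,\Delta_d(\varepsilon E-A_*)^{-1}\Delta_d\big\rangle, \tag{2.3}$$

and set $\varepsilon_*=\sup\{\varepsilon\in(0,1]:Q_\varepsilon\succeq\varepsilon E\}$, with $\sup\emptyset=0$.

**Lemma 2.1** *The matrix $Q_\varepsilon$ increases as $\varepsilon$ decreases, and $Q_\varepsilon\succeq\varepsilon_*E$ for $0<\varepsilon\le\varepsilon_*$. The following are equivalent: SSOSC holds; $Q_\varepsilon\succ0$ for some $\varepsilon>0$; $\varepsilon_*>0$.*

*Proof* The first statement follows from monotonicity and continuity of the resolvent. As $\varepsilon\downarrow0$, the number $d^TQ_\varepsilon d$ increases to the left side of (2.2) if $N_0\Delta_d\Lambda_*=0$, and to $+\infty$ otherwise. Thus $Q_\varepsilon\succ0$ implies SSOSC. Under SSOSC, the increasing open sets $\{d:d^TQ_\varepsilon d>\varepsilon\}$ cover the unit sphere, so one of them contains it and $\varepsilon_*>0$. The remaining implication is immediate. □

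For $\varepsilon\in(0,1]$ and $P(x)<\varepsilon$, define

$$R(x)=(\varepsilon E-\mathcal A(x))^{-1},\qquad \mathcal B(x)=\varepsilon^2R(x)-\varepsilon E,\qquad \ell(x,\Lambda)=f(x)+\langle\Lambda,\mathcal B(x)\rangle .$$

Each eigenvalue $\lambda$ of $\mathcal A(x)$ becomes the eigenvalue $\varepsilon\lambda/(\varepsilon-\lambda)$ of $\mathcal B(x)$. With subscripts denoting partial derivatives,

$$\mathcal B_i=\varepsilon^2R\mathcal A_iR,\qquad \mathcal B_{ij}=\varepsilon^2R\big(\mathcal A_{ij}+\mathcal A_iR\mathcal A_j+\mathcal A_jR\mathcal A_i\big)R. \tag{2.4}$$

All derivatives of $\ell$ are taken in $x$.

**Lemma 2.2** *Let $(x^*,\Lambda_*)$ be a KKT pair, let $\alpha\ge1$, and put $M=150\alpha L^3/\varepsilon^2$.*

*(i) For $\Lambda\succeq0$ we have $\ell(x^*,\Lambda)\le\ell(x^*,\Lambda_*)=f(x^*)$. Also $\nabla\ell(x^*,\Lambda_*)=0$ and $\nabla^2\ell(x^*,\Lambda_*)=Q_\varepsilon$.*

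*(ii) On the ball $\|x-x^*\|\le\varepsilon/(2L)$ we have $P\le\varepsilon/2$, $P\le\lambda_1(\mathcal B)_+\le2P$, and*

$$\|\mathcal B\|\le1,\qquad\|D\mathcal B\|\le4L,\qquad\|D^2\mathcal B\|\le20L^2/\varepsilon,\qquad\|D^3\mathcal B\|\le148L^3/\varepsilon^2 .$$

*On this ball, the second and third derivatives of $\ell(\cdot,\Lambda)$ have norm at most $M$ for all $\Lambda\in\mathcal L_\alpha$.*

*Proof* (i) We have $\mathcal B(x^*)\preceq0$, and complementarity gives $\varepsilon R(x^*)\Lambda_*=\Lambda_*$. Substitute this into the definition of $\ell$ and into (2.4).

(ii) On the ball, $P(x)\le L\|x-x^*\|\le\varepsilon/2$, so $\|R\|\le2/\varepsilon$. The bounds on $\mathcal B$ follow from its eigenvalues, and those on $D\mathcal B$ and $D^2\mathcal B$ from (2.4). The third derivative has one term with two resolvents, six with three and six with four. Its norm is therefore at most $4L+48L^2/\varepsilon+96L^3/\varepsilon^2$. The last claim follows from $|\langle\Lambda,X\rangle|\le\alpha\|X\|$. □

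To build the subproblem, we expand $f$ and $\mathcal B$ to second order at $x$ and replace $dd^T$ by a matrix variable $Y\in\mathbb S^n$. Write

$$X(d,Y)=\mathcal B(x)+\sum_id_i\mathcal B_i(x)+\frac12\sum_{i,j}Y_{ij}\mathcal B_{ij}(x).$$

The resulting linear semidefinite program is

$$\begin{aligned}\mathrm{LSDP}(x,\varepsilon,\alpha)\qquad\min_{d,Y,z}\quad& f(x)+\nabla f(x)^Td+\tfrac12\langle\nabla^2f(x),Y\rangle+\alpha z\\ \text{s.t.}\quad&X(d,Y)\preceq zE,\quad z\ge0,\quad \begin{pmatrix}1&d^T\\ d&Y\end{pmatrix}\succeq0,\quad\operatorname{Tr}Y\le1.\end{aligned} \tag{2.5}$$

Let $\mathcal C=\{(d,Y):Y\succeq dd^T,\ \operatorname{Tr}Y\le1\}$, a compact convex set, and let

$$\Phi(d,Y;\Lambda)=\ell(x,\Lambda)+\nabla\ell(x,\Lambda)^Td+\tfrac12\langle\nabla^2\ell(x,\Lambda),Y\rangle .$$

By (2.1), eliminating $z$ turns (2.5) into

$$\min_{(d,Y)\in\mathcal C}\ \max_{\Lambda\in\mathcal L_\alpha}\ \Phi(d,Y;\Lambda). \tag{2.6}$$

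In particular, (2.5) always has a solution. Every multiplier appears in (2.6) together with its own Hessian, so no multiplier has to be estimated in advance.

## 3 The algorithm

By the *local iteration* we mean $x^{k+1}=x^k+d^k$, where $d^k$ comes from a solution of $\mathrm{LSDP}(x^k,\varepsilon,\alpha)$ with fixed $\varepsilon$ and $\alpha$. To globalize it, we use a variant of the feasibility subproblem of [1]:

$$w(x)=P(x)-\min_{\|d\|\le1}\lambda_1\big(\mathcal A(x)+D\mathcal A(x)d\big).$$

**Algorithm A**

*Step 0.* Choose $x^0$ and integers $0\le J_0\le J_1\le\cdots$ that tend to infinity. Put $\mathcal E_k=\{1,2^{-1},\dots,2^{-J_k}\}$, $\alpha_{-1}=1$ and $k=0$.

*Step 1 (Penalty parameter).* If $w(x^k)=0$, stop. Otherwise let $\alpha_k$ be the first of $\alpha_{k-1},2\alpha_{k-1},4\alpha_{k-1},\dots$ with

$$\alpha_kw(x^k)\ge3\big(1+\|\nabla f(x^k)\|\big). \tag{3.1}$$

Put $\Psi_k(s)=\theta_{\alpha_k}(x^k+s)/\alpha_k+\|s\|^3$.

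*Step 2 (Safeguard step).* Let $p^k$ minimize $l_k(p)+\frac12\|p\|^2$, where

$$l_k(p)=\nabla f(x^k)^Tp/\alpha_k+\lambda_1\big(\mathcal A(x^k)+D\mathcal A(x^k)p\big)_+ .$$

Let $t_k$ be the first $t\in\{1,\frac12,\frac14,\dots\}$ with $\Psi_k(tp^k)\le\Psi_k(0)-\frac t2\|p^k\|^2$.

*Step 3 (Second-order steps).* For each $\varepsilon\in\mathcal E_k$ with $\varepsilon>P(x^k)$, solve $\mathrm{LSDP}(x^k,\varepsilon,\alpha_k)$ and call its $d$-component $d^{k,\varepsilon}$.

*Step 4 (Selection).* Among $t_kp^k$ and the vectors $d^{k,\varepsilon}$, choose $s^k$ with the least value of $\Psi_k$. Put $x^{k+1}=x^k+s^k$, increase $k$ and go to Step 1.

*Remark* The sequence $J_k$ may grow arbitrarily slowly. The algorithm deliberately continues at a KKT point, for the reason shown in Problem 2.

**Lemma 3.1** *(i) The function $w$ is continuous and nonnegative. It vanishes exactly at infeasible stationary points and at feasible points where MFCQ fails.*

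*(ii) The search in Step 2 is finite. If the iterates are bounded, then $\inf_kt_k>0$.*

*Proof* (i) Continuity is clear, and $d=0$ shows that $w\ge0$. Put $g(d)=\lambda_1(\mathcal A(x)+D\mathcal A(x)d)$, a convex function. If $g(0)>0$, then $w(x)=0$ means that $0$ minimizes $g$, or equivalently $g_+$. If $g(0)\le0$, then by convexity $g$ is negative somewhere exactly when it is negative somewhere in the unit ball.

(ii) We have $-p^k\in\partial l_k(p^k)$. Hence $\|p^k\|\le\|\nabla f(x^k)\|+\|D\mathcal A(x^k)\|$ and $l_k(p^k)\le l_k(0)-\|p^k\|^2$. Convexity of $l_k$ and Taylor's formula give

$$\Psi_k(tp^k)\le\Psi_k(0)-t\|p^k\|^2+Ct^2\|p^k\|^2\qquad(0\le t\le1),$$

where $C$ is uniform for $x^k$ in a bounded set and $\alpha_k\ge1$. □

## 4 Global convergence

In this section we add two standard assumptions.

**A2** The iterates are bounded.

**A3** MFCQ holds at every feasible point.

By Lemma 3.1, a finite run then ends at an infeasible stationary point. We consider infinite runs.

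**Theorem 4.1** *Suppose that A1–A3 hold. Either $\alpha_k$ is eventually constant and every accumulation point is a KKT point, or $\alpha_k\to\infty$ and every accumulation point is an infeasible stationary point.*

*Proof* Put $V_k=(f(x^k)-\inf_jf(x^j))/\alpha_k+P(x^k)\ge0$. Since $\alpha_k$ is nondecreasing, Steps 2 and 4 give $V_{k+1}\le V_k-\frac12t_k\|p^k\|^2$. So $V_k$ converges, and $p^k\to0$ by Lemma 3.1.

Let $\nu=\lim1/\alpha_k$, and let $\bar x$ be an accumulation point. Define

$$\bar l(p)=\nu\nabla f(\bar x)^Tp+\lambda_1\big(\mathcal A(\bar x)+D\mathcal A(\bar x)p\big)_+ .$$

Passing to the limit in Step 2 shows that $0$ minimizes $\bar l(p)+\frac12\|p\|^2$. By convexity it also minimizes $\bar l$.

*Case A: $\nu=0$.* Then $P(x^k)$ converges to $\lim V_k$. If this limit were zero, all accumulation points would be feasible. By A2 and A3 we would have $\liminf w(x^k)>0$, and Step 1 would keep $\alpha_k$ bounded. Therefore $P(\bar x)>0$, and $\bar x$ is an infeasible stationary point.

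*Case B: $\nu>0$.* Then $\alpha_k=\alpha$ for large $k$. If $P(\bar x)>0$, the positive part in $\bar l$ can be dropped near $p=0$. Thus $0$ minimizes the convex function $\nabla f(\bar x)^Tp+\alpha\lambda_1(\mathcal A(\bar x)+D\mathcal A(\bar x)p)$. This gives $\alpha w(\bar x)\le\|\nabla f(\bar x)\|$, contrary to (3.1). So $\bar x$ is feasible. By (2.1), the inclusion $0\in\partial\bar l(0)$ gives $\Lambda\in\mathcal L_\alpha$ with $\nabla f(\bar x)+D\mathcal A(\bar x)^*\Lambda=0$ and $\langle\Lambda,\mathcal A(\bar x)\rangle=0$. □

## 5 Superlinear convergence

We first analyze the local iteration. This needs neither A2 nor A3, but only the following quantitative form of SSOSC.

**A4** $(x^*,\Lambda_*)$ is a KKT pair, and $\varepsilon,\mu\in(0,1]$ satisfy $Q_\varepsilon\succeq\mu E$.

By Lemma 2.1, such numbers exist exactly when SSOSC holds. For $\alpha\ge\max\{1,\operatorname{Tr}\Lambda_*\}$ put

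$$M=\frac{150\,\alpha L^3}{\varepsilon^2},\qquad \rho=\frac{\mu}{8M}=\frac{\mu\,\varepsilon^2}{1200\,\alpha L^3}. \tag{5.1}$$

Since $\rho\le\varepsilon/(2L)$, Lemma 2.2 applies on the ball of radius $\rho$ around $x^*$.

**Theorem 5.1** *Suppose that A1 and A4 hold and that $\alpha\ge\max\{1,\operatorname{Tr}\Lambda_*\}$. Let $\|x-x^*\|\le r\le\rho$. Let $(d,Y,z)$ be feasible for $\mathrm{LSDP}(x,\varepsilon,\alpha)$, with objective value within $Mr^3/5$ of the optimum. Then*

$$\delta^2:=\|x+d-x^*\|^2+\operatorname{Tr}(Y-dd^T)\le\frac{r^3}{4\rho}. \tag{5.2}$$

*In particular, if $\|x^0-x^*\|\le\rho$, the local iteration satisfies*

$$\|x^{k+1}-x^*\|\le\frac{\|x^k-x^*\|^{3/2}}{2\sqrt\rho},\qquad\|x^k-x^*\|\le r_k:=4\rho\cdot4^{-(3/2)^k}. \tag{5.3}$$

*Proof* Put $h=x^*-x$ and $e=\|h\|$. The pair $(h,hh^T)$ lies in $\mathcal C$. By Taylor's formula and Lemma 2.2, for every $\Lambda\in\mathcal L_\alpha$,

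$$\Phi(h,hh^T;\Lambda)\le f(x^*)+\tfrac16Me^3,\qquad \Phi(h,hh^T;\Lambda_*)\ge f(x^*)-\tfrac16Me^3. \tag{5.4}$$

The first inequality bounds the optimal value of (2.6). Since $\Lambda_*\in\mathcal L_\alpha$, it follows that

$$\Phi(d,Y;\Lambda_*)-\Phi(h,hh^T;\Lambda_*)\le\tfrac13Me^3+\tfrac15Mr^3. \tag{5.5}$$

Let $G=\nabla^2\ell(x,\Lambda_*)$ and $g=\nabla\ell(x,\Lambda_*)+Gh$. Lemma 2.2 and A4 give $G\succeq(\mu-Me)E$ and $\|g\|\le\frac12Me^2$. Because $Y-dd^T\succeq0$,

$$\begin{aligned}\Phi(d,Y;\Lambda_*)-\Phi(h,hh^T;\Lambda_*)&=g^T(d-h)+\tfrac12(d-h)^TG(d-h)+\tfrac12\langle G,Y-dd^T\rangle\\&\ge\tfrac12(\mu-Me)\delta^2-\tfrac12Me^2\delta .\end{aligned} \tag{5.6}$$

Combine (5.5) and (5.6), and use $2e^2\delta\le e^3+e\delta^2$. This yields

$$\big(\tfrac12\mu-\tfrac34Me\big)\delta^2\le\tfrac7{12}Me^3+\tfrac15Mr^3\le\tfrac{47}{60}Mr^3 .$$

As $Me\le\mu/8$, the coefficient on the left is at least $13\mu/32$. Hence $\delta^2\le2Mr^3/\mu$, which is (5.2). For exact solutions we may take $r=e$, and (5.3) follows by induction because $r_{k+1}^2=r_k^3/(4\rho)$. □

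For an exact solution of the subproblem, (5.2) with $r=e$ also gives

$$\delta\le e/2,\qquad\|d\|\le3e/2,\qquad\operatorname{Tr}Y\le5e^2/2<1. \tag{5.7}$$

Since Theorem 5.1 allows inexact solutions, it bounds the total work as well.

**Corollary 5.1** *Under the assumptions of Theorem 5.1, let $L,\varepsilon,\mu,\alpha$ be given, and let $\|x^0-x^*\|\le\rho$ and $0<\xi<\rho$. A point within distance $\xi$ of $x^*$ can be computed with $O(\log\log(1/\xi))$ evaluations of the data and their first two derivatives, and*

$$O\Big(\sqrt{m+n}\,\Big[\log\frac1\xi+\log\frac{m+n}\rho\,\log\log\frac1\xi\Big]\Big)$$

*Newton steps of a barrier method. The implied constants are absolute.*

*Proof* We use the following result [19, Sect. 2.4]. Let a compact convex set $\mathcal F$ have a self-concordant barrier with parameter $\vartheta$. Let $y_0$ be an interior point with $y_0+\lambda(y_0-y)\in\mathcal F$ for all $y\in\mathcal F$. Starting from $y_0$, the barrier method minimizes a linear function to within $\eta$ times its variation over $\mathcal F$ in $O(\sqrt\vartheta\log(\vartheta/(\lambda\eta)))$ Newton steps.

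By Lemma 2.2, $\|X(d,Y)\|\le\zeta:=15L^2/\varepsilon$ on $\mathcal C$. We may therefore add the constraint $z\le4\zeta$ to (2.5). The logarithmic barrier then has $\vartheta=m+n+4$, and the variation of the objective is at most $M$.

Take $y_0=(0,E/(2n),2\zeta)$ and $\lambda=1/(4n)$. The block of order $n+1$ in (2.5) is at least $E/(2n)$ at $y_0$ and at most $2E$ at any feasible $y$. So it is positive semidefinite at $y_0+\lambda(y_0-y)$. At that point we also have $\operatorname{Tr}Y\le1$ and $\zeta\le z\le3\zeta$, so the point is feasible.

At iteration $k$ take $\eta=r_k^3/5$. Theorem 5.1 gives $\|x^k-x^*\|\le r_k$ for all $k$, and iteration $k$ costs $O(\sqrt{m+n}\log((m+n)/r_k))$ Newton steps. Now sum over the indices with $r_k>\xi$, using $\log(1/r_k)=\log(1/(4\rho))+(3/2)^k\log4$. □

In the nondegenerate case the same step has the classical order. Its constant may now depend on the gap, through the number $\sigma$ below.

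**Theorem 5.2** *Under the assumptions of Theorem 5.1, suppose that the KKT pair is nondegenerate. Then*

$$\sigma:=\min\big\{\|D\mathcal B(x^*)^*Z\|+\|\mathcal B(x^*)Z\|_1:\ Z\in\mathbb S^m,\ \|Z\|_1=1\big\}>0 .$$

*If $\|x^0-x^*\|\le\rho$, the local iteration satisfies $\|x^{k+1}-x^*\|\le C(1+\sigma^{-1/2})\|x^k-x^*\|^2$, where $C$ depends only on $L,\varepsilon,\mu,\alpha$.*

*Proof* If $\mathcal B(x^*)Z=0$, then $A_*Z=0$, and (2.4) gives $D\mathcal B(x^*)^*Z=D\mathcal A(x^*)^*Z$. So nondegeneracy implies $\sigma>0$.

Keep the notation of the proof of Theorem 5.1, with $(d,Y)$ optimal. By the minimax theorem, there is $\Lambda\in\mathcal L_\alpha$ that forms a saddle point of (2.6) with $(d,Y)$. The trace constraint is inactive by (5.7). Varying $d$ with $Y-dd^T$ fixed therefore gives $\nabla\ell(x,\Lambda)+\nabla^2\ell(x,\Lambda)d=0$. Hence

$$\|D\mathcal B(x^*)^*(\Lambda-\Lambda_*)\|=\|\nabla\ell(x^*,\Lambda)\|\le Ce .$$

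Put $X=X(d,Y)$ and $z=\lambda_1(X)_+$. Since $\langle\Lambda,X\rangle=\alpha z$ and $zE-X\succeq0$, we have $X\Lambda=z\Lambda$. By (5.7) and Lemma 2.2, $z\le\|X-\mathcal B(x^*)\|\le Ce$. Thus

$$\|\mathcal B(x^*)(\Lambda-\Lambda_*)\|_1=\|\mathcal B(x^*)\Lambda\|_1\le Ce,$$

and so $\|\Lambda-\Lambda_*\|_1\le Ce/\sigma$.

The saddle point inequalities give $\Phi(d,Y;\Lambda_*)\le\Phi(h,hh^T;\Lambda)$. The left side of (5.6) is therefore at most

$$\langle\Lambda-\Lambda_*,X(h,hh^T)\rangle\le\langle\Lambda-\Lambda_*,\mathcal B(x^*)\rangle+Ce^3\|\Lambda-\Lambda_*\|_1\le Ce^4/\sigma .$$

Now (5.6) gives $\delta\le C(1+\sigma^{-1/2})e^2$. □

We next show that the constants in A4 have an intrinsic meaning. Call $(\tilde f,\tilde{\mathcal A},\tilde\Lambda)$ a *$t$-perturbation* if

- $(x^*,\tilde\Lambda)$ is a KKT pair for the $C^3$ data $(\tilde f,\tilde{\mathcal A})$;
- $\|\tilde\Lambda-\Lambda_*\|_1\le t$;
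- the values and first two derivatives of $\tilde f-f$ and $\tilde{\mathcal A}-\mathcal A$ at $x^*$ have norm at most $t$.

The *distance to failure of SSOSC*, denoted by $\chi$, is the smaller of $1$ and the infimum of those $t$ for which some $t$-perturbation violates SSOSC.

**Theorem 5.3** *For every KKT pair,*

$$\varepsilon_*^3/C\le\chi\le C\varepsilon_*^{1/5},$$

*where $C$ is a polynomial in $L$ and $\tau=\max\{1,\operatorname{Tr}\Lambda_*\}$ with absolute coefficients. Consequently, under SSOSC, the choice $\varepsilon=\mu=\varepsilon_*$ and $\alpha=\tau$ gives $\rho\ge\chi^{15}/C'$ for another such polynomial $C'$.*

*Proof* The letter $C$ denotes various polynomials of this kind.

*Step A: the lower bound.* Let $\varepsilon_*>0$, and consider a $t$-perturbation with $t\le1$. For $\varepsilon=\varepsilon_*$, the original and perturbed resolvents in (2.3) have norm at most $1/\varepsilon_*$ and differ by at most $t/\varepsilon_*^2$. Changing one factor at a time gives $\|\tilde Q_{\varepsilon_*}-Q_{\varepsilon_*}\|\le Ct/\varepsilon_*^2$. For $t<\varepsilon_*^3/C$ we get $\tilde Q_{\varepsilon_*}\succ0$, so SSOSC persists by Lemma 2.1.

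*Step B: construction of a perturbation.* For the upper bound we may assume $\varepsilon_*<1$. Take $\varepsilon\in(\varepsilon_*,1]$ and a unit vector $d$ with $d^TQ_\varepsilon d<\varepsilon$. Put

$$s=\varepsilon^{1/5},\quad\Delta=\Delta_d,\quad U=\Lambda_*^{1/2},\quad R=(\varepsilon E-A_*)^{-1},\quad a=\|R^{1/2}\Delta U\|_F .$$

Then $d^TWd+2a^2<\varepsilon$, so $a\le C$.

Let $N$ be the spectral projector of $A_*$ for $[-\varepsilon,0]$. We have $NU=U$ and $R\succeq N/(2\varepsilon)$, so $\|N\Delta NU\|_F\le\sqrt{2\varepsilon}\,a$. Regard $N\Delta N$ as an operator on the range of $N$, and let $F$ be its spectral projector for $[-s,s]$, extended by zero. Then

$$N\Delta F=F\Delta F,\qquad\|F\Delta F\|\le s,\qquad\|U-FU\|_F\le\sqrt{2\varepsilon}\,a/s\le Cs^{3/2}. \tag{5.8}$$

Define

$$\tilde\Lambda=F\Lambda_*F,\qquad\tilde A=(A_*-sE)(E-N),\qquad\tilde{\mathcal A}(x)=\mathcal A(x)+\tilde A-A_*-\big(d^T(x-x^*)\big)F\Delta F .$$

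Then $\tilde A\preceq0$, $\tilde A\tilde\Lambda=0$ and $\|\tilde A-A_*\|\le s$. Also

$$\|\tilde\Lambda-\Lambda_*\|_1\le2\|U\|_F\|U-FU\|_F\le Cs .$$

The vector $g=D\mathcal A(x^*)^*\Lambda_*-D\tilde{\mathcal A}(x^*)^*\tilde\Lambda$ therefore has norm at most $Cs$. For a number $K>0$ to be chosen, let

$$\tilde f(x)=f(x)+g^T(x-x^*)-\tfrac12Ks\|x-x^*\|^2 .$$

Then $(x^*,\tilde\Lambda)$ is a KKT pair for the new data.

*Step C: the perturbation violates SSOSC.* The projector onto $\ker\tilde A$ is $N$, and $\tilde\Delta:=D\tilde{\mathcal A}(x^*)d=\Delta-F\Delta F$. By (5.8), $N\tilde\Delta\tilde\Lambda=0$, so $d$ is admissible in (2.2).

Put $\tilde R=-\tilde A^\dagger=(sE-A_*)^{-1}(E-N)$. Since $s\ge\varepsilon$, we have $\tilde R\preceq R$. Moreover $\|\tilde R\|\le1/s$ and $\tilde RF=0$. Hence

$$\|\tilde R^{1/2}\tilde\Delta FU\|_F=\|\tilde R^{1/2}\Delta FU\|_F\le a+s^{-1/2}L\|U-FU\|_F\le a+Cs .$$

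For the new data, the left side of (2.2) is thus at most

$$d^TWd+Cs-Ks+2(a+Cs)^2\le\varepsilon+C_1s-Ks,$$

with $C_1$ polynomial in $L$ and $\tau$. Choosing $K=C_1+1$ makes it nonpositive. So $\chi\le C\varepsilon^{1/5}$, and we let $\varepsilon\downarrow\varepsilon_*$. The bound on $\rho$ follows from (5.1). □

We return to Algorithm A. The next lemma excludes the Maratos effect without a second-order correction.

**Lemma 5.1** *Suppose that A1 and A4 hold, $\alpha\ge\max\{1,2\operatorname{Tr}\Lambda_*\}$, and $e=\|x-x^*\|\le\rho$. Let $d$ come from a solution of $\mathrm{LSDP}(x,\varepsilon,\alpha)$. Then*

$$\theta_\alpha(x)\ge f(x^*)+\tfrac14\mu e^2,\qquad\theta_\alpha(x+d)\le f(x^*)+2M^2e^3/\mu .$$

*Proof* By Lemma 2.2, $\langle\Lambda_*,\mathcal B(x)\rangle\le2P(x)\operatorname{Tr}\Lambda_*\le\alpha P(x)$. Hence

$$\theta_\alpha(x)\ge\ell(x,\Lambda_*)\ge f(x^*)+\tfrac12\mu e^2-\tfrac16Me^3,$$

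which gives the first bound. For every $\Lambda\in\mathcal L_\alpha$,

$$\ell(x+d,\Lambda)\le\Phi(d,Y;\Lambda)+\tfrac12M\operatorname{Tr}(Y-dd^T)+\tfrac16M\|d\|^3 .$$

By (5.4), (5.2) and (5.7), the right side is at most $f(x^*)+Me^3+M^2e^3/\mu$. Maximize over $\Lambda$, and use $P\le\lambda_1(\mathcal B)_+$. □

**Theorem 5.4** *Let $\{x^k\}$ be generated by Algorithm A, and write $e_k=\|x^k-x^*\|$.*

*(i) Suppose that A1 and A4 hold and that MFCQ holds at $x^*$. Let $\bar\alpha\ge\max\{1,24L/w(x^*)\}$. There are $\rho_1,C>0$, depending only on $L,\varepsilon,\mu,\bar\alpha$, with the following property. If $e_k\le\rho_1$, $\alpha_{k-1}\le\bar\alpha$ and $\varepsilon\in\mathcal E_k$, then $\alpha_k\le\bar\alpha$, and*

$$\text{either}\quad\theta_{\alpha_k}(x^{k+1})<f(x^*)\qquad\text{or}\quad e_{k+1}\le Ce_k^{3/2}\le e_k/2 .$$

*(ii) Suppose that A1–A3 hold and that an accumulation point $x^*$ is a KKT point satisfying SSOSC for some multiplier. Then the whole sequence converges to $x^*$ with Q-order at least $3/2$.*

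*Proof* (i) Compute $M$ and $\rho$ in (5.1) with $\bar\alpha$, and take $\rho_1\le\rho$. Put $w_*=w(x^*)$. Some $d$ in the unit ball satisfies $A_*+\Delta_d\preceq-w_*E$. Pairing with $\Lambda_*$ gives $\operatorname{Tr}\Lambda_*\le\|\nabla f(x^*)\|/w_*$.

We have $|w(x^k)-w_*|\le3Le_k\le w_*/2$ and $\|\nabla f(x^*)\|\le1+\|\nabla f(x^k)\|\le2L$. Step 1 therefore gives

$$2\operatorname{Tr}\Lambda_*\le\alpha_k\le\max\{\alpha_{k-1},24L/w_*\}\le\bar\alpha .$$

Since $P(x^k)<\varepsilon$, the vector $d^{k,\varepsilon}$ is a candidate in Step 4. By Lemma 5.1 and (5.7), with $K=2M^2/\mu+4$,

$$\big(\theta_{\alpha_k}(x^{k+1})-f(x^*)\big)/\alpha_k+\|s^k\|^3\le Ke_k^3 .$$

If the first alternative fails, then $\|s^k\|\le K^{1/3}e_k$. For $\rho_1\le\rho/(1+K^{1/3})$ this gives $e_{k+1}\le\rho$. Lemma 5.1 now yields $\frac14\mu e_{k+1}^2\le\bar\alpha Ke_k^3$. Take $C=2(\bar\alpha K/\mu)^{1/2}$ and require also $\rho_1\le1/(4C^2)$.

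(ii) By Lemma 2.1, A4 holds with some $\varepsilon=2^{-j}$, which lies in $\mathcal E_k$ for large $k$. By Theorem 4.1, $\alpha_k$ is eventually a constant $\alpha$. Then $\theta_\alpha(x^k)$ is eventually nonincreasing with limit $f(x^*)$, which excludes the first alternative in (i). Choose $\bar\alpha\ge\alpha$ in (i), and apply it inductively from a sufficiently late iterate with $e_k\le\rho_1$. □

## 6 Examples and lower bounds

**Problem 1** For $x=(u,t)\in\mathbb R^{n-1}\times\mathbb R$ and any matrix $0\preceq S\preceq E$, consider

$$\min\ t-\tfrac14\|u\|^2\quad\text{s.t.}\quad\begin{pmatrix}-t&u^T\\ u&-S\end{pmatrix}\preceq0 .$$

The origin is a KKT point with $\Lambda_*=\operatorname{diag}(1,0,\dots,0)$. The matrix $W$ is negative definite in $u$, but

$$x^TQ_1x=-\tfrac12\|u\|^2+2t^2+2u^T(E+S)^{-1}u\ge\tfrac12\|x\|^2 .$$

Theorem 5.1 applies with $\varepsilon=\alpha=1$, $\mu=\frac12$ and $L=2$. The radius is the same for every $n$ and every spectrum of $S$.

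**Problem 2** For $(u,t)\in\mathbb R^2$ and $0<\gamma\le\frac18$, consider

$$\min\ t\quad\text{s.t.}\quad\operatorname{diag}\big(\tfrac12u^2-t,\ \ \tfrac12u^2-2(u-\gamma)(u-3\gamma)-t\big)\preceq0 .$$

The origin and $\Lambda_*=\operatorname{diag}(1,0)$ form a nondegenerate, strictly complementary KKT pair with gap $6\gamma^2$. Here $Q_1=\operatorname{diag}(1,2)$. Theorem 5.1 applies with $\varepsilon=\mu=\alpha=1$ and $L=5$, so its radius is independent of $\gamma$.

The two diagonal entries agree at $u=3\gamma$. To the left the second is larger, and its slope at the crossing is $-\gamma$. To the right the first is larger, with slope $3\gamma$. So $(3\gamma,\frac92\gamma^2)$ is another strict local minimizer and a KKT point. Every method that stops at KKT points, including that of [1], therefore has radius of convergence $O(\gamma)$ at the origin. For small $\gamma$, the step (2.5) leaves this second minimizer and converges to the origin.

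The next result uses a resisting oracle in the sense of [20]. Consider any deterministic method that chooses $x^k$ from the values and derivatives, of any order, of $f$ and $\mathcal A$ at $x^0,\dots,x^{k-1}$.

**Theorem 6.1** *There are absolute constants $L$ and $c>0$ with the following property. For every such method, every $K\ge1$ and every $e_0\in(0,c]$, there is a smooth convex problem with $n=2$, $m=2^K$ and derivative bound $L$, whose solution is nondegenerate and strictly complementary with $\varepsilon_*=\operatorname{Tr}\Lambda_*=1$, and a starting point such that*

$$\|x^0-x^*\|\le2e_0,\qquad\|x^k-x^*\|\ge\tfrac12e_0^{(3/2)^k}\quad(0\le k\le K).$$

*Proof* Fix a smooth function $b\ge0$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Let $e_k=e_{k-1}^{3/2}$ and $c\le2^{-8}$, so that $e_k\le e_{k-1}/16$. For $\omega\in\{\pm1\}^K$ put $a^k_\omega=\sum_{i=1}^k\omega_ie_i$ and $a_\omega=a^K_\omega$.

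For a sign vector $\pi$ to be chosen, define

$$\beta_j(u)=8e_j^2\,b\Big(\frac{u-a_\pi^{j-1}}{e_{j-1}}\Big),\qquad g_\omega(u)=\tfrac12(u-a_\omega)^2+\sum_{j:\ (\omega_1,\dots,\omega_j)=(\pi_1,\dots,\pi_j)}\beta_j(u),$$

where $1\le j\le K$. The problem is to minimize $t$ subject to $\operatorname{diag}(g_\omega(u)-t)_\omega\preceq0$.

For $1\le j\le K+1$, let $I_j$ be the closed interval with center $a_\pi^{j-1}$ and radius $e_{j-1}/2$. These intervals are nested and contain $a_\pi$. The function $\beta_j$ vanishes outside $I_j$ and is constant on $I_{j+1}$. Hence at each point at most one $\beta_j$ has a nonzero derivative of positive order. Since $e_j^2=e_{j-1}^3$, the first three derivatives of the $g_\omega$ are bounded by an absolute constant on $[-2,2]$. For small $c$ we also have $g_\omega''\ge\frac12$.

Suppose that $\omega$ first differs from $\pi$ in position $j$. Then $|a_\omega-a_\pi|\le3e_j$, so

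$$g_\pi(a_\pi)-g_\omega(a_\pi)\ge8e_j^2-\tfrac92e_j^2>0 .$$

Also $g_\pi'(a_\pi)=0$ and $g_\pi''(a_\pi)=1$. The solution is therefore $x^*=(a_\pi,g_\pi(a_\pi))$. It has one active diagonal entry, with multiplier $1$, and $Q_1=\operatorname{diag}(1,2)$. This gives the stated regularity.

Write $x^k=(u^k,t^k)$ and start from $x^0=(e_0,0)$. Then $\|x^0-x^*\|\le2e_0$ and $u^0\notin I_1$, so the data near $x^0$ do not depend on $\pi$. Inductively, $x^k$ is determined by $\pi_1,\dots,\pi_{k-1}$. Choose $\pi_k$ so that $|u^k-a^k_\pi|\ge e_k$. Then $u^k\notin I_{k+1}$, so the data near $x^k$ depend only on $\pi_1,\dots,\pi_k$, and the induction continues. Finally, $a_\pi\in I_{k+1}$ gives $|u^k-a_\pi|\ge e_k/2$. □

One might hope to replace $\chi$ by the modulus in (2.2) and a quadratic growth constant. For $c>0$, consider the class of problems $\min\{f(X):X\in\mathbb S^m,\ X\succeq0\}$, with the Frobenius norm on the variable, that have the following properties:

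- $f$ is quadratic with rational coefficients, and $L\le m^c$;
- there is a nondegenerate, strictly complementary KKT pair $(X^*,\Lambda_*)$ with $\operatorname{Tr}\Lambda_*\le1$;
- the left side of (2.2) is at least $2\|d\|^2$ on the admissible subspace;
- $f(X)\ge f(X^*)+m^{-c}\|X-X^*\|_F^2$ for all $X\succeq0$.

**Theorem 6.2** *There is an absolute constant $c$ such that the following holds for every polynomial $q$ with nonnegative integer coefficients. Unless NP = RP, no polynomial-time algorithm, given a problem of this class and a rational $X^0$ with $\|X^0-X^*\|_F\le2^{-q(m)}$, returns $X$ with $\|X-X^*\|_F\le\|X^0-X^*\|_F/(3m)$.*

*Proof* By Valiant and Vazirani [21], NP = RP if the satisfying assignment of every uniquely satisfiable formula can be found in polynomial time. The standard parsimonious reduction lets us assume at most three literals per clause. Express each clause by requiring the sum of its literals to equal $1+a+2a'$, with two new binary variables. This gives a system $By=b$ with a unique solution $\bar y\in\{0,1\}^N$. It has at most $N$ equations and bounded integer coefficients.

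Let $m=2N$, write $(y,v)$ for the diagonal of $X$, and put

$$G(X)=\|By-b\|^2+\|y+v-\mathbf 1\|^2+y^Tv+\sum_{i\ne j}X_{ij}^2,\qquad\bar X=\operatorname{diag}(\bar y,\mathbf 1-\bar y).$$

Given $X\succeq0$, form the diagonal matrix $\hat X=\operatorname{diag}(\hat y,\mathbf 1-\hat y)$, where $\hat y_i=1$ if $y_i\ge v_i$ and $\hat y_i=0$ otherwise. Since $\min\{y_i,v_i\}^2\le y_iv_i$, we have $\|X-\hat X\|_F^2\le3G(X)$. If $\hat X\ne\bar X$, then

$$1\le\|B\hat y-b\|\le(1+\sqrt3\|B\|)\sqrt{G(X)},$$

while $\|\hat X-\bar X\|_F\le\sqrt m$. In both cases $G(X)\ge m^{-c}\|X-\bar X\|_F^2$ for an absolute $c$.

Set $r=2^{-q(m)}/m$ and $f(X)=r^2G(X/r)$. The Hessian and the growth constant are unchanged, and

$$X^*=r\bar X,\qquad\Lambda_*=r\operatorname{diag}(\mathbf 1-\bar y,\bar y).$$

Strict complementarity, nondegeneracy and $\operatorname{Tr}\Lambda_*\le1$ are immediate, and $L\le m^c$ after enlarging $c$. An admissible direction in (2.2) has $y_iv_i=0$ for every $i$. On it the Hessian is at least $2\|d\|^2$, and the sigma term is nonnegative. So the problem belongs to the class.

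The point $X^0=0$ is at distance $r\sqrt N\le2^{-q(m)}$ from $X^*$. The output would be within $r/3$ of $X^*$, and rounding would reveal $\bar y$. □

## 7 Concluding remarks

For $C^3$ data, SSOSC alone allows local superlinear convergence with one linear semidefinite subproblem per iteration. The radius and rate depend on how robustly SSOSC holds, and not on how close the problem is to losing nondegeneracy or strict complementarity. Order $3/2$ is the best that a deterministic method can guarantee with this uniformity.

The results have limits. SSOSC is stronger than the second-order conditions in [8, 9]. If the curvature that makes it hold comes only from tiny eigenvalues, then $\chi$ can be small, and so can the radius. The exponents in Theorem 5.3 have not been optimized. Finally, the subproblem uses second derivatives and has $n(n+1)/2$ extra variables, and we have not tested it numerically.
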